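# Distributed Null Seeking for Prescribed-Time Leader-Following Consensus of MASs with Relative Sensors of Arbitrary Nonzero Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much must be known about sensor sensitivities for prescribed-time leader-following consensus of multi-agent systems (MASs). The agents are integrator chains with lower-triangular uncertainties of linear growth. Each follower measures its neighborhood output error multiplied by an unknown function $\theta_k(t)$. We prove that it is enough that $\theta_k$ does not vanish: no bound, sign or regularity is needed. One protocol works for all such sensitivities, all growth rates, and all directed networks with a leader-rooted spanning tree. The followers need a common clock and their own indices, but exchange no messages. They use only the instants at which their readings are zero. The errors and inputs converge to zero at the prescribed time, with a class-$\mathcal{KL}$ bound independent of the sensitivities. When bounds on the growth rate and the network are known, a version with bounded gains converges exponentially on $[0,\infty)$, up to an error proportional to a known bound on continuous sensor offsets.

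## I. Introduction

Prescribed-time control of nonlinear systems by time-varying feedback was developed by Song *et al.* [2], and a counterpart for high-order MASs was given in [3]. Ye, Wen and Song [1] studied the case in which each agent's sensor multiplies its input by its own unknown continuous function $\theta_k(t)\in[1-\Delta_{\theta_k},1+\Delta_{\theta_k}]$. Their matrix pencil design is tuned to the worst sensor. It admits an error of about $10\%$ in their five-agent example, and they observe that the admissible error typically shrinks as the network grows [1, Remark 4]. This raises a question: how much sensor precision does the consensus problem itself require?

For single plants, the admissible range has been enlarged step by step. Chen *et al.* [4] treated sensitivities near a nominal value, and Li *et al.* [5] added unknown growth rates and stochastic disturbances. Large ranges of positive sensitivities were handled by Koo and Choi [6] and by Shen and Lin [7], and an unknown upper bound was allowed in [8]. These designs feed the value of the reading into an observer, and they assume a bounded sensitivity of known sign.

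Another line of work uses coarse measurements. For known linear systems, observability from the sign of the output and from threshold crossings was studied in [9] and [10]. Kreisselmeier [11] used the sign of a saturated output to bring a known linear plant into the calibrated range of its sensor. First-order consensus with binary or distorted relative measurements was treated in [12] and [13]. To our knowledge, no earlier design covers every nonvanishing sensitivity for uncertain triangular systems, even for one plant and asymptotic convergence.

In this paper we apply the principle of the null balance. A zero reading means the same thing for every nonzero sensitivity. Each follower therefore moves until its reading is zero, and it computes the distance moved from its own input. When the followers take turns, these distances approach the negatives of their errors relative to the leader, although most followers never sense the leader.

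Three ingredients are classical: the expanding search with infinitesimal first steps of Beck and Newman [14], Gauss–Seidel iteration in a weighted maximum norm [15], and the zooming of Brockett and Liberzon [16]. The difficulty is that a fast search excites the unknown nonlinearities, which move the null being sought. The contributions are as follows.

1. For relative sensors, triangular linear growth and a leader-rooted graph, one protocol achieves prescribed-time consensus for all sensitivities that do not vanish near the terminal time (Theorem 1). It uses only the order of the agents, the terminal time, a common clock and the follower's index. The admissible sensitivities do not depend on the network.
2. Visiting nulls is unavoidable. For one follower, any protocol that tolerates the uncertain dynamics and all continuous sensitivities in $(0,1]$ must produce zero readings arbitrarily close to the terminal time, even in the nominal case (Proposition 1).
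3. If bounds on the growth rate and the network are known, bounded gains give global exponential convergence for all nonvanishing sensitivities. Continuous offsets with a known bound leave a proportional residual error (Theorem 2).

## II. Problem formulation and preliminaries

We write $|v|$ for the Euclidean norm, $|v|_e$ for the vector of absolute values, and $\le_e$ for entrywise inequality. For $v\in\mathbb R^n$ and $\ell>0$, let $\|v\|_\ell=\max_i\ell^{i-1}|v_i|$. For a stack of such vectors, $\|\cdot\|_\ell$ is the maximum over the stack. If $h\le H$, then
$$\|v\|_h\le\|v\|_H\le (H/h)^{n-1}\|v\|_h. \tag{1}$$

Consider a leader, indexed by $0$, and $N$ followers:
$$\dot x_k=\mathbf Ax_k+Bu_k+F_k(t,x_k),\qquad k=0,\dots,N,\qquad u_0=0. \tag{2}$$
Here $x_k\in\mathbb R^n$, the matrix $\mathbf A$ has ones on the superdiagonal and zeros elsewhere, and $B=[0,\dots,0,1]^\top$. We also put $E=[1,0,\dots,0]^\top$, so that $\mathbf AE=0$. Each $F_k$ is piecewise continuous in $t$ and locally Lipschitz in $x_k$. The leader's trajectory is assumed to exist on the time interval considered.

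Follower $k$ continuously monitors
$$y_k=\theta_k(t)\zeta_k,\qquad \zeta_k=\sum_{j=0}^Na_{k,j}(t)(x_{k,1}-x_{j,1}). \tag{3}$$
Let $e_k=x_k-x_0$, and let $e$ and $u$ stack the followers' errors and inputs. The terminal time is $T>0$.

**Assumption 1.** There is $\varrho\ge0$ such that, along the leader's trajectory, the entries of $\Phi_k=F_k(t,x_k)-F_0(t,x_0)$ satisfy
$$|\phi_{k,i}|\le\varrho\sum_{j=1}^i|e_{k,j}|,\qquad i=1,\dots,n. \tag{4}$$

**Assumption 2.** The weights $a_{k,j}\ge0$ are continuous, with $a_{k,k}=0$ and $\sum_ja_{k,j}=1$. There are $p\in(0,1]$ and a directed spanning tree rooted at the leader such that $a_{k,j}(t)\ge p$ for all $t$ whenever $j$ is the parent of $k$.

**Assumption 3.** Each $\theta_k:[0,T)\to\mathbb R$ is an arbitrary function whose zero set is closed and contained in $[0,T_0]$, for some $T_0\in[0,T)$.

The normalization of the weights loses nothing, since a positive factor can be moved into $\theta_k$. Assumption 3 covers every nowhere-zero function, measurable or not. It also covers every continuous function on $[0,T]$ with $\theta_k(T)\ne0$.

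**Remark 1.** The sensors in [1] read $\theta_kx_{k,1}$. If the leader's output is identically zero, as in the example of [1], this is (3) with $a_{k,0}=1$. For a general leader, absolute sensors cannot guarantee exact tracking. Indeed, let all $F_k=0$. A leader resting at $cE$ with $\theta_0=1$ produces the same signals as one resting at $(1+\epsilon)cE$ with $\theta_0=1/(1+\epsilon)$. We therefore use relative sensors. The error equations in [1, Proposition 2] are also driven by a relative signal, namely $\theta_k(x_{k,1}-x_{0,1})$.

We use the definition of [1], with the stacked error.

**Definition 1.** Prescribed-time consensus is achieved if there are $\beta\in\mathcal{KL}$ and $\mu:[0,T)\to[0,\infty)$, with $\mu(t)\to\infty$ as $t\to T$, such that for all initial errors
$$|e(t)|\le\beta(|e(0)|,\mu(t)),\qquad t\in[0,T). \tag{5}$$

Unless stated otherwise, $C$ denotes a positive constant that depends only on $n,N,p,\varrho,T$ and may change from line to line.

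## III. Preliminary result: Measuring the tracking error by nulls

We first explain why the design aims at zero readings. A protocol is a causal map from readings to inputs.

**Proposition 1.** *Let $N=1$, $F_0=0$ and $x_0\equiv0$. Suppose that a protocol gives $e(t)\to0$ as $t\to T$ along every closed-loop trajectory, for every $F_1$ satisfying (4) with $\varrho=1$ and every continuous $\theta_1:[0,T)\to(0,1]$. Then, along every closed-loop trajectory with $F_1=0$ and $\theta_1\equiv1$, the reading has zeros arbitrarily close to $T$.*

The proof is in Appendix A.

Both of our protocols consist of *rounds*. A round of type $(H,M)$, with $H\le T$ and $M$ a positive integer, starts at a time $t_0$. It has $n$ measurement stages followed by one correction stage, each of length $H$. A measurement stage is divided into $M$ equal *passes*. A pass is divided into $M$ *slots* of length $2h$, where
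$$h=H/(2M^2).$$
Follower $k$ owns the $k$th slot of every pass. It owns no slot if $k>M$.

Each follower integrates its own input:
$$\dot w_k=\mathbf Aw_k+Bu_k,\qquad w_k(t_0)=0. \tag{6}$$
It also stores a number $c_k$, reset to $0$ at $t_0$. We say that it is *at rest* if $w_k=c_kE$.

To *steer* $w_k$ from $v$ to $v'$ in time $\ell$ means to let $w_{k,1}$ follow the Hermite polynomial of degree at most $2n-1$ with these end data. The input is its $n$th derivative. Rescaling time shows that during this maneuver
$$\|w_k\|_\ell+\ell^n|u_k|\le C(\|v\|_\ell+\|v'\|_\ell). \tag{7}$$
The same bound holds after a common multiple of $E$ is subtracted from $w_k$, $v$ and $v'$.

A *sweep* is a $C^n$ function $\psi_k$ on $[0,1)$ or $[0,1]$ whose derivatives of orders $0,\dots,n-1$ vanish at $0$. The sweeps are specified in Section IV. Follower $k$ applies $u_k=0$ except as follows.

- **Search.** In its own slot $[s,s+2h]$ it applies $u_k=h^{-n}\psi_k^{(n)}((t-s)/h)$, so that $w_{k,1}=c_k+\psi_k((t-s)/h)$.
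- **Update.** At the first instant $t^*$ of the sweep with $y_k(t^*)=0$, it ends the sweep, sets $c_k:=w_{k,1}(t^*)$, and steers $w_k$ to $c_kE$ in time $h$.
- **Correction.** Let $P_k$ be the polynomial of degree less than $n$ with $P_k(t_0+iH)=c_k(t_0+iH)$ for $i=1,\dots,n$. In the last stage, it steers $w_k$ in time $H$ to the value of $[P_k,\dot P_k,\dots,P_k^{(n-1)}]^\top$ at $t_0+(n+1)H$.

A sweep without a zero reading is a *miss*, and it leaves $c_k$ unchanged. Misses will occur only for sweeps that return to rest. Thus all followers are at rest at every slot boundary.

**Lemma 1.** *Let $[s,t]$ lie in one round, with all followers at rest at $s$. Let $\ell\le T$ and $t-s\le(n+1)\ell$. Put $X=\|e(s)\|_\ell+\sup_{[s,t]}\|w-w(s)\|_\ell$. Then, for every $k$,*
$$\|e(t)\|_\ell\le CX,\qquad \big\|e_k(t)-w_k(t)+w_k(s)-\exp(\mathbf A(t-s))e_k(s)\big\|_\ell\le C\ell X. \tag{8}$$

The proof is in Appendix B. Define
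$$d_k=e_k-w_k,\qquad \bar d_k(t)=\exp(\mathbf A(t-t_0))e_k(t_0).$$
Then $\bar d_{k,1}$ is a polynomial of degree less than $n$, and $\|\bar d\|_H\le C\|e(t_0)\|_H$ throughout the round. Lemma 1 gives
$$\|d(t)-\bar d(t)\|_H\le CH\Big(\|e(t_0)\|_H+\sup_{[t_0,t]}\|w\|_H\Big). \tag{9}$$
The next result shows that a round without misses nearly cancels $\bar d$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $M\ge N$, and let $\|e(t_0)\|_H\le R$. Suppose that on $[t_0,t']$, where $t'\le t_0+nH$,*
$$\|d-\bar d\|_H\le R/M,\qquad |\zeta_k(t^*)|\le R/M\ \text{ at every update of each }c_k. \tag{10}$$
*Then the following hold.*

1. *$|c_k|\le CR$ on $[t_0,t']$ for every $k$.*
2. *If $t'=t_0+nH$, then $\|w\|_H+H^n|u|\le CR$ in the correction stage.*
3. *If in addition no miss occurs, then $\|w+\bar d\|_H\le CR/M$ at the end of the round.*

*Proof.* **Step 1: A weighted norm.** Let $\delta_k$ be the depth of $k$ in the spanning tree. Put $\xi_k=1-(p/2)^{\delta_k}$ and $\nu=1-(p/2)^N$. Then $\xi_0=0$, and $\xi_k\in[1/2,1]$ for $k\ge1$. The parent of $k$ has weight at least $p$, so
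$$\sum_ja_{k,j}\xi_j\le1-p(p/2)^{\delta_k-1}=\xi_k-(p/2)^{\delta_k}\le\nu\xi_k. \tag{11}$$
For $z\in\mathbb R^N$, let $|z|_\xi=\max_k|z_k|/\xi_k$.

**Step 2: Boundedness.** When follower $k$ updates, all the others are at rest. Its new value therefore satisfies
$$c_k^++d_{k,1}(t^*)=\sum_{j\ge1}a_{k,j}(t^*)\big(c_j+d_{j,1}(t^*)\big)+\zeta_k(t^*). \tag{12}$$
Since $|d_{j,1}|\le CR$, (11) gives $|c_k^+|/\xi_k\le\nu|c|_\xi+CR$. As $c$ starts at zero, $|c|_\xi\le CR/(1-\nu)$ by induction. This proves claim 1.

For a polynomial $P$ of degree less than $n$, equivalence of norms after rescaling time gives
$$H^{j}|P^{(j)}(t_0+(n+1)H)|\le C\max_{1\le i\le n}|P(t_0+iH)|,\qquad 0\le j<n. \tag{13}$$
Applying this to $P_k$ and using (7) proves claim 2.

**Step 3: Contraction.** The pass boundaries are $s_l=t_0+lH/M$. Put $z^l_k=c_k(s_l)+\bar d_{k,1}(s_l)$. During the pass $[s_l,s_{l+1}]$, put $z_k=c_k+\bar d_{k,1}(s_l)$.

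The derivative of $\bar d_{k,1}$ is at most $CR/H$ in magnitude. Hence $|d_{k,1}-\bar d_{k,1}(s_l)|\le CR/M$ during the pass. By (11) and (12), every update obeys
$$|z_k^+|/\xi_k\le\nu|z|_\xi+\gamma,\qquad\gamma=CR/M.$$
Thus $|z|_\xi$ never exceeds $Z=\max\{|z^l|_\xi,\gamma/(1-\nu)\}$. Every coordinate is updated once, so $|z|_\xi\le\nu Z+\gamma$ at the end of the pass. It follows that
$$|z^{l+1}|_\xi\le\nu|z^l|_\xi+CR/M.$$

Now $|z^0|_\xi\le2R$ and $\nu^M\le C/M$. Therefore $|z^{iM}|_\xi\le CR/M$ for $i=1,\dots,n$. The numbers $z_k^{iM}$ are the values of $P_k+\bar d_{k,1}$ at $t_0+iH$. Applying (13) to this polynomial proves claim 3. $\blacksquare$

## IV. Main results: Output feedback with arbitrary nonzero sensitivity

### A. Prescribed-time exact consensus tracking

The size of a reading says nothing about the size of the error, so the sweep has to pass through all amplitudes. Every follower uses
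$$\psi(\sigma)=\mathrm e^{\lambda}\sin\lambda,\qquad\lambda=-\cot(\pi\sigma),\quad 0<\sigma<1,\qquad\psi(0)=0. \tag{14}$$
This function is smooth on $[0,1)$, and all its derivatives vanish at $0$.

Define $G(r)=r(2n+|\ln r|)^{2n}$ for $r>0$. The slope of $\ln G$ as a function of $\ln r$ lies in $[0,2]$. Hence $G$ is nondecreasing, and
$$r\le G(r),\qquad G(\alpha r)\le\alpha^2G(r)\quad\text{for }\alpha\ge1. \tag{15}$$

The following lemma, proved in Appendix C, shows that the search always stops at an amplitude bounded by a multiple of the current error. It needs no smallness of $\varrho h$.

**Lemma 2.** *Let Assumptions 1–3 hold. Suppose that a slot starts at $s$ with all followers at rest and $\|e(s)\|_h\le r$, where $r>0$. Then the sweep (14) does not miss, and throughout the slot*
$$\|w-w(s)\|_h+h^n|u|+\|e\|_h\le CG(r). \tag{16}$$

For $m=1,2,\dots$, round $m$ starts at $t_m$ and has type $(H_m,M_m)$, where
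$$t_m=T(1-2^{1-m}),\qquad H_m=\frac{T2^{-m}}{n+1},\qquad M_m=m. \tag{17}$$
We write $h_m=H_m/(2m^2)$. This protocol does not involve $N$, $p$, $\varrho$ or $T_0$.

**Theorem 1.** *Let Assumptions 1–3 hold. Under the protocol given by (14) and (17), the closed-loop solution exists on $[0,T)$. For every $q>0$ and $\epsilon\in(0,1)$ there is $C_*$, depending only on $n,N,p,\varrho,T,T_0,q,\epsilon$, such that*
$$|e(t)|+|u(t)|\le C_*\big(|e(0)|^{1-\epsilon}+|e(0)|^{1+\epsilon}\big)(T-t)^q,\qquad t\in[0,T). \tag{18}$$
*In particular, prescribed-time consensus is achieved with bounded inputs. All nowhere-zero sensitivities give the same closed-loop trajectory.*

*Proof.* By Lemma 2, every sweep stops and the input is bounded on each slot. By (4), no finite escape occurs. The solution is therefore defined slot by slot on $[0,T)$. The protocol only tests whether $y_k=0$, which proves the last assertion.

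If $e(0)=0$, every sweep stops at once, and $e$ and $u$ stay zero. So let
$$S=|e(0)|>0,\qquad L=3+|\ln S|.$$

**Step 1: Short rounds contract.** We show that there is a constant $K_0$ with the following property. Suppose that $M\ge N$, that no $\theta_k$ vanishes in the round, and that for some $R>0$
$$\|e(t_0)\|_H\le R,\qquad K_0HM^{2n+1}G(R)\le R. \tag{19}$$
Then
$$\|e\|_H+H^n|u|\le R/H\ \text{ during the round},\qquad \|e\|_H\le K_0R/M\ \text{ at its end}. \tag{20}$$

All updates occur at $\zeta_k=0$, so the second condition in (10) holds. We verify the first by induction over the slots. It holds at $t_0$. Suppose that it holds up to the start of some slot.

By claim 1 of Proposition 2, $\|e\|_h\le\|d\|_H+\max_k|c_k|\le CR$ at the start of this slot and of all earlier ones. Lemma 2, (1) and (15) then give
$$\|w\|_H+H^n|u|\le CM^{2n}G(R) \tag{21}$$
up to the end of the slot. By (9), $\|d-\bar d\|_H\le CHM^{2n}G(R)$ on the same interval. These constants depend neither on $K_0$ nor on the slot. For large $K_0$, (19) makes the last bound at most $R/M$, which closes the induction.

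By claim 2 of Proposition 2, (21) extends to the correction stage, and hence so does $\|d-\bar d\|_H\le R/M$. The first bound in (20) now follows from (21) and (19). The second follows from claim 3, because $e=(w+\bar d)+(d-\bar d)$.

**Step 2: The error cannot grow quickly.** Number all slots and correction stages consecutively by $j=0,1,\dots$, and call them segments. Round $m$ begins with segment $J_m$, where $m-1\le J_m\le(n+1)m^3$. Put
$$r_j=S(L+j)^{K(j+1)}.$$
We claim that, for a large constant $K$, segment $j$ of round $m$ satisfies
$$\|e\|_{h_m}+\max_k|c_k|\le r_j\ \text{ at its start},\qquad \|e\|_{h_m}+h_m^n|u|\le r_{j+1}\ \text{ throughout}. \tag{22}$$

The first bound holds for $j=0$ if $K$ is large. Assume that it holds for all segments up to $j$. If segment $j$ is a slot, Lemma 2 bounds both quantities in (22) by $CG(r_j)$ throughout the slot.

If it is a correction stage, all interpolation data are at most $r_j$ in magnitude. Then (7) and (13) give $\|w\|_{H_m}+H_m^n|u|\le Cr_j$. Lemma 1 and (1) give $\|e\|_{H_m}\le Cm^{2n}r_j$. This also bounds $\|e\|_{h_m}$ and $\|e\|_{h_{m+1}}$.

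In both cases, it suffices to prove $Cm^{2n}G(r_j)\le r_{j+1}$. We have $m\le L+j$ and $|\ln r_j|\le(K+1)(L+j)^2$. Therefore
$$Cm^{2n}G(r_j)\le C(2n+K+1)^{2n}(L+j)^{6n}r_j\le(L+j)^Kr_j\le r_{j+1},$$
provided that $K\ge6n$ and $3^{K-6n}\ge C(2n+K+1)^{2n}$. This proves (22). By (1), there is a constant $K_1$ such that
$$\|e(t_m)\|_{H_m}\le(2m^2)^{n-1}r_{J_m}\le\bar R_m:=S\exp\big(K_1m^3\ln(L+m)\big). \tag{23}$$

**Step 3: Convergence.** From now on, constants may also depend on $q$ and $T_0$. Let $Q=q+n+1$ and $m_0=\lceil K_2\ln L\rceil$, where $K_2\ge32n$ is to be chosen. For $m\ge m_0$, put
$$R_m=2^{-Q(m-m_0)}\bar R_{m_0}.$$
Then $|\ln R_m|\le C(L+m)^4$ and $L\le\mathrm e^{m/(32n)}$. Consequently,
$$K_0H_mm^{2n+1}\frac{G(R_m)}{R_m}\le C2^{-m}m^{2n+1}(L+m)^{8n}\le C2^{-m}m^{10n+1}\mathrm e^{m/4},$$
with $C$ independent of $K_2$ and $S$. The right side tends to zero.

Since $m_0\ge K_2$, we can fix $K_2$, independently of $S$, so that for all $m\ge m_0$ the right side is at most $1$ and
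$$m\ge N,\qquad t_m>T_0,\qquad K_0/m\le2^{-Q}.$$
Recall that $\|\cdot\|_{H_{m+1}}\le\|\cdot\|_{H_m}$. Starting from (23), Step 1 gives $\|e(t_m)\|_{H_m}\le R_m$ for every $m\ge m_0$ by induction. During such a round, (20) yields
$$|e|+|u|\le CH_m^{-n-1}R_m\le C2^{Qm_0}\bar R_{m_0}2^{-qm},\qquad T-t\ge T2^{-m}.$$
Before $t_{m_0}$, (22) and (23) yield
$$|e|+|u|\le Ch_{m_0}^{-n}\bar R_{m_0},\qquad T-t\ge T2^{-m_0}.$$
As $m_0\le C\ln L$, both cases give
$$|e(t)|+|u(t)|\le CS\exp\big(C(\ln L)^4\big)(T-t)^q.$$

For each $\epsilon>0$, the exponential factor is at most a constant times $\mathrm e^{\epsilon|\ln S|}$. This proves (18). Finally, (5) follows with $q=1$, $\mu(t)=t/(T-t)$ and $\beta(S,\mu)=C_*T(S^{1-\epsilon}+S^{1+\epsilon})/(1+\mu)$. $\blacksquare$

**Remark 2.** The size of the network affects the constant $C_*$, but not the admissible sensors. No linear protocol with locally bounded gains and zero initial state admits a bound (5) that is uniform in the sensitivities. To see this, take $F_k=0$, $e_k(0)=E$ and constant $\theta_k\to0$. On every compact subinterval of $[0,T)$, the error then tends to the constant $e(0)$.

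**Remark 3.** Theorem 1 applies to any sensor whose reading is zero exactly when $\zeta_k=0$. Examples are saturated, sign-only and magnitude-only sensors. It also holds if $Bu_k$ in (2) is replaced by $g_kBu_k$, with unknown constants $g_k\ne0$ of either sign. In that case $g_kw_k$ obeys the same protocol with the sweep $g_k\psi$, and only the constants in the proofs change.

### B. Practical prescribed-time consensus tracking

The protocol above uses unbounded frequencies, both in (14) and in (17). We now remove them, at the price of knowing bounds on $N$, $p$ and $\varrho$. We also allow offsets:
$$y_k=\theta_k(t)\big(\zeta_k+\omega_k(t)\big),\qquad \omega_k\text{ continuous},\quad|\omega_k|\le\bar\omega, \tag{24}$$
where $\bar\omega\ge0$ is known.

All rounds now have the same type $(H,M)$, with $H\le1$, and they follow one another on $[0,\infty)$. The results of Section III apply with $T=1$ in the constants. Let $\psi_0$ be the positive multiple of $\sigma^n(1-\sigma)^n(1-2\sigma)$ whose range on $[0,1]$ is $[-1,1]$. Follower $k$ uses the sweep $\psi_k=b_k\psi_0$, which returns to rest. At the end of each round it updates its amplitude by
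$$b_k^+=\begin{cases}\Gamma b_k,&\text{if it missed in this round},\\ \max\{b_k/2,\ \Gamma M\bar\omega\},&\text{otherwise}.\end{cases} \tag{25}$$
The amplitudes start from any common value $b^0>0$ with $b^0\ge\Gamma M\bar\omega$.

**Theorem 2.** *Let Assumptions 1 and 2 hold on $[0,\infty)$, and let the readings be (24) with nowhere-zero $\theta_k$. There is $\kappa\ge1$, depending only on $n,N,p,\varrho$, such that the choice*
$$M\ge\max\{N,2\kappa\},\qquad\Gamma\ge(2\kappa)^{2N},\qquad H\le\frac1{\kappa\Gamma M^{2n+1}} \tag{26}$$
*gives, for all initial errors and all $t\ge0$,*
$$|e(t)|+|u(t)|\le\frac{C\Gamma^2M^{2n+1}}{H^n}\left(\frac{(|e(0)|+b^0)^2}{b^0}\,2^{-t/((n+1)H)}+\bar\omega\right). \tag{27}$$

*Proof.* At the start of a round, define
$$V=\max\Big\{\|e\|_H,\ \max_kb_k/\Gamma\Big\}.$$
A superscript $+$ denotes the value at the start of the next round. Since $b_k\ge\Gamma M\bar\omega$ at all times, we have $\bar\omega\le V/M$.

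**Step 1: One round.** By (7), each slot satisfies $\|w-w(s)\|_h+h^n|u|\le C\Gamma V$. Each follower owns $nM$ slots, so $|c_k|\le CM\Gamma V$. By (1), (7), (13) and Lemma 1,
$$\|w\|_H+\|e\|_H+H^n|u|\le CM^{2n}\Gamma V \tag{28}$$
throughout the round. For large $\kappa$, (9) and (26) give $\|d-\bar d\|_H\le V/M$. At every update, $|\zeta_k|=|\omega_k|\le V/M$. Hence Proposition 2 applies with $R=V$.

Its constants do not depend on $\Gamma$, $M$ or $H$. After enlarging $\kappa$, we obtain $\|e^+\|_H\le\kappa V$ in every round, and $\|e^+\|_H\le\kappa V/M\le V/2$ in a round without misses. Moreover, during a sweep of follower $k$,
$$|\zeta_k+\omega_k-b_k\psi_0|\le2\max_j|c_j+d_{j,1}|+\bar\omega\le\kappa V.$$
In a miss, $\psi_0$ takes both values $\pm1$ while the continuous function $\zeta_k+\omega_k$ has no zero. A miss therefore implies $b_k\le\kappa V$. Together with (25), this gives
$$V^+\le\kappa V\ \text{ always},\qquad V^+\le\max\{V/2,M\bar\omega\}\ \text{ if no follower misses}. \tag{29}$$

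**Step 2: A Lyapunov function.** A miss may increase $V$, but it also increases one of the amplitudes. To combine the two effects, put
$$\hat b=(b_1\cdots b_N)^{1/N},\qquad U=\Gamma V^2/\hat b.$$
Since $\hat b\le\Gamma V$, we have $U\ge V$. By (29), there are three cases.

- Some follower misses. Then $\hat b^+\ge(2\Gamma)^{1/N}\hat b/2\ge2\kappa^2\hat b$, so $U^+\le U/2$.
- No follower misses and $V^+\le V/2$. Then $\hat b^+\ge\hat b/2$, so $U^+\le U/2$.
- No follower misses and $V^+\le M\bar\omega$. Then $\bar\omega>0$ and $\hat b^+\ge\Gamma M\bar\omega$, so $U^+\le M\bar\omega$.

Thus $U^+\le\max\{U/2,M\bar\omega\}$. Initially $U\le\Gamma(|e(0)|+b^0)^2/b^0$. Inserting $V\le U$ into (28) proves (27). $\blacksquare$

**Remark 4.** Let $\bar\omega=0$ and fix $t_f>0$. Since $H^{-n}2^{-t_f/((n+1)H)}\to0$ as $H\to0$, a small $H$ brings any given bounded set of initial errors into any given ball about the origin by time $t_f$. The errors then stay in that ball and converge exponentially to zero.

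## V. Example

We illustrate the design analytically on the manipulator network of [1]; no numerical simulation is reported. There $n=2$, $N=4$ and $T=2$. The leader rests at the origin, Assumption 1 holds with $\varrho=1.8$, and the graph is the path $0,1,2,3,4$.

The condition of [1] admits sensitivity errors up to $0.1015$. Theorem 1 applies both to the absolute sensors used there (Remark 1) and to relative sensors on the path, for which $p=1/2$. It admits, for instance,
$$\theta_1=\mathrm e^{-1/(2-t)},\qquad\theta_2=-\mathrm e^{1/(2-t)},\qquad\theta_3(t)\in\{-1,1\}\text{ arbitrary},\qquad\theta_4=\sin10t.$$

With relative sensors, and neglecting the drift within a pass, a pass performs the successive substitutions
$$z_1\leftarrow\frac{z_2}{2},\qquad z_2\leftarrow\frac{z_1+z_3}{2},\qquad z_3\leftarrow\frac{z_2+z_4}{2},\qquad z_4\leftarrow z_3$$
on the output errors. None of the sensitivities appears. In a late round, the stored value after stage $i$ is thus $c_k^{(i)}\approx-e_{k,1}(t_0)-iHe_{k,2}(t_0)$. The correction steers $w_k$ to
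$$\big[\,2c_k^{(2)}-c_k^{(1)},\ \ (c_k^{(2)}-c_k^{(1)})/H\,\big]^\top\approx-\bar d_k(t_0+3H),$$
which nearly cancels both the position error and the velocity error.

## VI. Conclusions

For triangular agents of linear growth with relative sensors on a leader-rooted graph, prescribed-time consensus requires no knowledge of the sensor gains, provided that they do not vanish near the terminal time. The precision requirement of [1], and its dependence on the network size, can be removed by measuring errors through the inputs and using the sensors only to detect nulls.

These are solvability results. The constants are not optimized, and the transient inputs can be very large. The protocols also rely on a common clock, distinct indices and continuous detection of zero readings. Versions for anonymous or asynchronous followers are left for further study.

## Appendix

### A. Proof of Proposition 1

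Drop the agent index, so that $e_1$ is the first component of $e$. Consider a closed-loop trajectory with $F=0$ and $\theta\equiv1$. Suppose that $y=e_1$ has no zero on some interval $[t',T)$. By symmetry of the argument, assume that it is positive there.

Let $\chi(t)=\int_{t'}^ty$ for $t\ge t'$, and let $\chi=0$ before $t'$. Put $\tilde e=e+\chi E$. Define $\tilde\theta=y/(y+\chi)$ on $[t',T)$, and $\tilde\theta=1$ before $t'$. Then $\tilde\theta$ is continuous with values in $(0,1]$, and $\tilde\theta\tilde e_1=y$. Also,
$$\dot{\tilde e}=\mathbf A\tilde e+Bu+\mathbf 1_{[t',T)}(t)\,\tilde\theta(t)\,\tilde e_1E.$$
The last term satisfies (4) with $\varrho=1$. The reading and the input are unchanged, so $\tilde e$ is an admissible closed-loop trajectory. But $\tilde e_1\ge\chi$ on $(t',T)$, where $\chi$ is positive and increasing. Hence $\tilde e$ does not tend to zero, a contradiction. $\blacksquare$

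### B. Proof of Lemma 1

Put $v=w-w(s)$ and $\eta=e-v$. Since $\mathbf Aw_k(s)=0$, we have
$$\dot\eta_k=\mathbf A\eta_k+\Phi_k,\qquad\eta(s)=e(s). \tag{30}$$
By (4) and $\ell\le T$, $\|\Phi_k\|_\ell\le C\|e_k\|_\ell$. Also $\|\exp(\mathbf A\tau)x\|_\ell\le\mathrm e^{\tau/\ell}\|x\|_\ell$ for $\tau\ge0$. For $t'\in[s,t]$, variation of constants gives
$$\|\eta_k(t')-\exp(\mathbf A(t'-s))e_k(s)\|_\ell\le C\int_s^{t'}\|e\|_\ell.$$
Thus $\|e(t')\|_\ell\le CX+C\int_s^{t'}\|e\|_\ell$. Gronwall's inequality gives the first bound in (8). Substituting it into the integral gives the second. $\blacksquare$

### C. Proof of Lemma 2

If the slot has no owner, Lemma 1 gives the result. Otherwise, let $k$ be the owner and consider the solution on $[s,s+h)$ obtained by never stopping the sweep. Write $\sigma=(t-s)/h$ and
$$W_i(\sigma)=\mathrm e^\lambda(1+\lambda^2)^i.$$

**Step 1: Derivatives and integrals of the sweep.** We have $d\lambda/d\sigma=\pi(1+\lambda^2)$. Hence $\psi^{(i)}$ is $\mathrm e^\lambda$ times a combination of $\sin\lambda$ and $\cos\lambda$ whose coefficients are polynomials in $\lambda$ of degree at most $2i$. This gives
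$$|\psi^{(i)}|\le CW_i,\qquad0\le i\le n. \tag{31}$$
The ratio $(1+l^2)/(1+\lambda^2)$ and its reciprocal are both at most $2(1+(\lambda-l)^2)$. Therefore
$$\int_0^\sigma W_i=\frac1\pi\int_{-\infty}^\lambda\mathrm e^l(1+l^2)^{i-1}dl\le CW_{i-1}(\sigma),\qquad0\le i<n. \tag{32}$$

**Step 2: The effect of the nonlinearities on the outputs.** Use $v$ and $\eta$ from (30). Then $v_{k,i}=h^{1-i}\psi^{(i-1)}(\sigma)$, and $v_j=0$ for $j\ne k$. Let $\mathbf A_\varrho$ have entries $\varrho$ on and below the diagonal and zeros above it. Put $\mathbf Q=\mathbf A+\mathbf A_\varrho$.

By (4), $|\Phi_j|_e\le_e\mathbf A_\varrho(|\eta_j|_e+|v_j|_e)$. Since $\mathbf Q$ has nonnegative entries, comparison gives
$$|\eta_j(t)|_e\le_e\exp(\mathbf Q(t-s))|e_j(s)|_e+\int_s^t\exp(\mathbf Q(t-t'))\mathbf A_\varrho|v_j(t')|_e\,dt'.$$
The matrix $\mathbf Q$ vanishes above its superdiagonal, so the $(1,i)$ entry of $\mathbf Q^l$ is zero for $l<i-1$. Hence the $(1,i)$ entries of $\exp(\mathbf Q\tau)$ and of $\exp(\mathbf Q\tau)\mathbf A_\varrho$ are at most $C\tau^{i-1}$ for $0\le\tau\le T$. It follows that
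$$|\eta_{j,1}(t)|\le Cr+Ch\sum_{i=1}^n\int_0^\sigma(\sigma-\sigma')^{i-1}|\psi^{(i-1)}(\sigma')|\,d\sigma'.$$

The $i$th integral is $(i-1)!$ times an $i$-fold iterated integral. By (31) and $i$ applications of (32), it is at most $CW_{-1}(\sigma)$. Now $\zeta_k=\psi+\eta_{k,1}-\sum_{j\ge1}a_{k,j}\eta_{j,1}$. Since $h\le T$, there is a constant $K_3$ such that
$$|\zeta_k-\mathrm e^\lambda\sin\lambda|\le K_3r+\frac{K_3\,\mathrm e^\lambda}{1+\lambda^2}. \tag{33}$$

**Step 3: The sweep stops.** Choose $\lambda_0>0$ with $1+\lambda_0^2\ge3K_3$. The interval
$$\big[\ln(3K_3r),\ \ln(3K_3r)+2\lambda_0+4\pi\big]$$
contains a closed subinterval of length $2\pi$ on which $|\lambda|\ge\lambda_0$. On that subinterval, the right side of (33) is at most $\tfrac23\mathrm e^\lambda$. So $\zeta_k$ takes both signs there, and by continuity it has a zero.

The zero set of $y_k$ is closed by Assumption 3. A first zero $t^*$ therefore exists, and $\mathrm e^\lambda\le Cr$ up to $t^*$. For $0\le i\le n$, (15) then gives
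$$W_i\le G(\mathrm e^\lambda)\le CG(r)$$
up to $t^*$. By (31), $\|v\|_h+h^n|u|\le CG(r)$ during the sweep. By (7), the same bound holds while the follower returns to rest. Lemma 1 with $\ell=h$ gives the bound on $\|e\|_h$. $\blacksquare$
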